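# The Approximate Value Equivalence Bound from a Single Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Grimm, Barreto and Singh (2022) bound the loss from planning with a model whose $k$-step Bellman updates approximately match those of a discounted environment, for all policies, on a given set of functions. Their proof composes several inclusions between classes of models. We obtain the same bound from one identity, found by averaging the Bellman equation over the given functions, followed by the usual one-line comparison of two optimal policies. No auxiliary lemma is needed. We assume bounded rewards and functions, and the updates need only match for the model's chosen optimal policy and one optimal policy of the environment. A five-state example shows that the bound is attained for every order $k$ and every discount factor.

## 1 Introduction

A model used for planning need not predict everything about its environment. The value equivalence principle [2, 3] asks only that it reproduce the environment's Bellman updates for chosen policies and functions. In practice the updates will match only up to a tolerance, and the chosen functions will only approximate the value functions that matter. The main theorem of Grimm, Barreto and Singh [1, Theorem 2] bounds the planning loss in terms of these two errors.

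Their proof moves the hypothesis in stages: from the chosen functions to their combinations, then to the true value functions, and then from $k$ steps to infinitely many. Each stage has its own proposition and its own estimate.

We show that these stages can be dropped. The Bellman equation expresses a value function exactly as the $k$-step update of an *arbitrary* function plus a discounted remainder. We can therefore write both the environment's values and the model's values directly in terms of the updates that the hypothesis controls. Subtracting the two expressions gives the bound on their difference.

Section 3 contains the whole proof. Section 4 shows that the bound is attained and that the normalization of the weights in its statement is necessary.

## 2 Background

The environment is a Markov decision process $\langle \mathcal S,\mathcal A,r,p,\gamma\rangle$ with $\gamma\in[0,1)$. Rewards and functions of state are bounded, and measurable if the spaces are not discrete. We write $\|\cdot\|$ for the supremum norm and read inequalities between functions state by state.

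A stationary policy $\pi$ has an expected reward $r_\pi$ and a transition operator $\mathcal P_\pi$. The latter is linear and satisfies $\|\mathcal P_\pi f\|\le\|f\|$. The Bellman operator and value function of $\pi$ satisfy

$$\mathcal T_\pi f=r_\pi+\gamma\mathcal P_\pi f,\qquad v_\pi=\mathcal T_\pi v_\pi. \tag{1}$$

A policy $\pi_*$ is optimal if $v_*\equiv v_{\pi_*}\ge v_\pi$ for every $\pi$. A model $\tilde m=(\tilde r,\tilde p)$ is a second reward function and transition kernel on the same spaces, with the same discount. Its operators, values and optimal policies carry tildes.

We use three notions from [1]. Let $\Pi$ and $\mathcal V$ be non-empty sets of policies and functions, let $k\in\mathbb Z^+$, and let $\epsilon\ge0$. We take $\epsilon$ finite, since the bounds are otherwise vacuous.

**Definition 1 (Approximate value equivalence).** For a class of models $\mathcal M$,

$$\mathcal M^k(\Pi,\mathcal V;\epsilon)\equiv\{\tilde m\in\mathcal M:\ \|\mathcal T_\pi^kf-\tilde{\mathcal T}_\pi^kf\|\le\epsilon\ \ \forall\pi\in\Pi,\ f\in\mathcal V\}.$$

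**Definition 2 ($c$-vspan).** For $c\ge1$,

$$c\text{-vspan}(\mathcal V)\equiv\Big\{\sum_{i=1}^n\alpha_if_i:\ n\in\mathbb Z^+,\ f_i\in\mathcal V,\ \sum_i\alpha_i=1,\ \sum_i|\alpha_i|\le c\Big\}.$$

**Definition 3 (Distance between sets of functions).**

$$\beta(\mathcal V\,\|\,\mathcal V')\equiv\sup_{f'\in\mathcal V'}\ \inf_{f\in\mathcal V}\|f'-f\|.$$

Finally, $\mathbb V_\Pi\equiv\{v_\pi:\pi\in\Pi\}$. We use infima and suprema so that no extremum has to be attained.

## 3 The performance bound

**Theorem 1.** *Let $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$ and put*

$$\Delta\equiv\frac1{1-\gamma^k}\,\inf_{c\ge1}\Big(c\,\epsilon+2\gamma^k\beta\big(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi\big)\Big).$$

1. ***(Evaluation)*** *Every $\pi\in\Pi$ satisfies $\|v_\pi-\tilde v_\pi\|\le\Delta$.*
2. ***(Planning)*** *If $\pi_*\in\Pi$ is optimal in the environment and $\tilde\pi_*\in\Pi$ is optimal in $\tilde m$, then $\|v_*-v_{\tilde\pi_*}\|\le2\Delta$.*

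When $\Pi$ is the set of all policies, the two parts are Theorems 1 and 2 of [1], with the same constants.

*Proof.* Fix $\pi\in\Pi$, $c\ge1$ and $u=\sum_i\alpha_if_i$ as in Definition 2. By (1),

$$v_\pi=\mathcal T_\pi^kv_\pi=\mathcal T_\pi^kf_i+\gamma^k\mathcal P_\pi^k(v_\pi-f_i).$$

Subtract the same equation for the model and sum with the weights $\alpha_i$, which add up to one:

$$v_\pi-\tilde v_\pi=\sum_i\alpha_i\big(\mathcal T_\pi^kf_i-\tilde{\mathcal T}_\pi^kf_i\big)+\gamma^k\mathcal P_\pi^k(v_\pi-u)-\gamma^k\tilde{\mathcal P}_\pi^k(\tilde v_\pi-u). \tag{2}$$

Let $d=\|v_\pi-\tilde v_\pi\|<\infty$. Taking norms term by term gives

$$d\ \le\ c\,\epsilon+\gamma^k\|v_\pi-u\|+\gamma^k\big(d+\|v_\pi-u\|\big).$$

Thus $(1-\gamma^k)\,d\le c\,\epsilon+2\gamma^k\|v_\pi-u\|$. Since $v_\pi\in\mathbb V_\Pi$, taking the infimum over $u$ and then over $c$ gives $d\le\Delta$. Applying this to $\pi_*$ and $\tilde\pi_*$, and using their optimality,

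$$v_{\tilde\pi_*}\ \le\ v_*\ \le\ \tilde v_{\pi_*}+\Delta\ \le\ \tilde v_{\tilde\pi_*}+\Delta\ \le\ v_{\tilde\pi_*}+2\Delta. \qquad\square$$

Each part of the bound can be read from (2). The sum contributes $c\,\epsilon$. The two remainders, one from the environment and one from the model, each contribute $\gamma^k\beta$. The model's remainder also contributes $\gamma^kd$, which produces the denominator.

Part 2 needs some condition on $\Pi$, because the hypothesis says nothing about an action that no policy in $\Pi$ takes. The set of all policies meets our condition, and so does $\{\pi_*,\tilde\pi_*\}$.

The bound for approximate value functions [1, Corollary 3] is a special case.

**Corollary 1.** *In the setting of Theorem 1, part 2, suppose that each $v_\pi$ with $\pi\in\Pi$ is within $\epsilon_{\rm approx}$ of some element of $\mathcal V$. Then*

$$\|v_*-v_{\tilde\pi_*}\|\le\frac{2(\epsilon+2\gamma^k\epsilon_{\rm approx})}{1-\gamma^k}.$$

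*Proof.* Take $c=1$ and use $\mathcal V\subseteq1\text{-vspan}(\mathcal V)$. □

## 4 Limits of the bound

The two results in this section are not used in Theorem 1. Their proofs are in Appendix A.1, and in both $\mathcal M$ is the class of all models.

The first shows that the short argument loses nothing in the worst case, even when the hypothesis holds for every policy.

**Proposition 1.** *Let $\gamma\in[0,1)$, $k\in\mathbb Z^+$ and $\epsilon,\delta\ge0$. There are a five-state, two-action environment, a set $\mathcal V$ and a model $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$, with $\Pi$ the set of all policies, such that $\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi)=\delta$ for all $c\ge1$ and some optimal policy of $\tilde m$ has $\|v_*-v_{\tilde\pi_*}\|=2\Delta$.*

The second concerns the condition $\sum_i\alpha_i=1$ in Definition 2. The proof of Proposition 4 in the appendix of [1] displays only the constraint $\sum_i|\alpha_i|\le c$. Its Eq. 24 also needs the weights to sum to one, since Bellman operators are affine, and the proof of Proposition 5 there takes them to do so. We have read the definition accordingly. Without this normalization the theorem would be false.

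**Proposition 2.** *If the condition $\sum_i\alpha_i=1$ is removed from Definition 2, the planning bound fails in a two-state environment with $k=1$, $\epsilon=0$ and $\Pi$ the set of all policies.*

## 5 Related work

The performance bound and Definitions 1–3 are due to Grimm, Barreto and Singh [1]. Their evaluation bound is the composition of three inclusions. Their Proposition 4 passes to the $c$-vspan, and their Proposition 6 changes the set of functions. Their Corollary 1 passes to infinite order by iterating an inequality, summing a geometric series and taking a limit. The planning bound then follows through the minimum tolerated error between two model classes (their Propositions 1 and 2). These inclusions also describe how model classes relate to one another, a question we do not address.

We know of no other published proof of the full bound. The shortest one we can assemble from earlier results obtains the evaluation bound from three separately proved estimates:

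$$\begin{aligned}
\|\mathcal T_\pi^ku-\tilde{\mathcal T}_\pi^ku\|&\le c\,\epsilon,\\
\|v_\pi-\tilde{\mathcal T}_\pi^kv_\pi\|&\le2\gamma^k\|v_\pi-u\|+\|\mathcal T_\pi^ku-\tilde{\mathcal T}_\pi^ku\|,\\
\|v_\pi-\tilde v_\pi\|&\le\|v_\pi-\tilde{\mathcal T}_\pi^kv_\pi\|/(1-\gamma^k).
\end{aligned}$$

The first is [1, Proposition 4], and the second is a case of [3, Proposition 6]. The third is the classical residual bound for a contraction. Bounds of this last kind for approximate models go back to Whitt [4]; see also Ávila Pires and Szepesvári [5] and Bozkurt et al. [6, Lemma 2].

Identity (2) replaces all three. Our proof never forms the mismatch at $u$ or the residual $v_\pi-\tilde{\mathcal T}_\pi^kv_\pi$, which are the two intermediate quantities in that chain.

The individual manipulations are standard, and our contribution is to combine them into one identity before estimating anything. Bounding a weighted sum of errors by $c\,\epsilon$ is the idea of [1, Proposition 4]. Solving for an error that appears on both sides is familiar from proofs of the simulation lemma of Kearns and Singh [7], as presented in [8], and from Palais's proof of the contraction principle [9]. The final comparison of optimal policies is the usual one, found in [1, Proposition 2] and [8].

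The example behind Proposition 1 uses a choice between two branches with errors of opposite sign. Similar examples show the tightness of bounds for greedy policies [10] and for factored linear models [5].

## 6 Conclusion

The approximate value equivalence bound follows by writing the Bellman equations of the environment and the model around the same functions, subtracting them, and comparing two optimal policies. The argument treats all orders $k$ at once and constrains only those two policies. Its constants cannot be reduced in general.

## A Appendix

### A.1 Proofs

The two propositions of Section 4 are repeated here with their constructions.

**Proposition 1.** *Let $\gamma\in[0,1)$, $k\in\mathbb Z^+$ and $\epsilon,\delta\ge0$. There are a five-state, two-action environment, a set $\mathcal V$ and a model $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$, with $\Pi$ the set of all policies, such that $\beta(c\text{-vspan}(\mathcal V)\,\|\,\mathbb V_\Pi)=\delta$ for all $c\ge1$ and some optimal policy of $\tilde m$ has $\|v_*-v_{\tilde\pi_*}\|=2\Delta$.*

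*Proof.* Put $L=(\epsilon+2\gamma^k\delta)/(1-\gamma^k)$. The actions are $\pm1$. The states are $s_0$ and, for each sign $\sigma=\pm1$, a branch $\{x_\sigma,y_\sigma\}$. Taking action $\sigma$ in $s_0$, or any action in branch $\sigma$, leads

- in the environment, to $x_\sigma$ with reward $\sigma(1-\gamma)L$;
- in the model, to $y_\sigma$ with reward $0$.

Let $\mathcal V$ consist of all $f$ such that

$$f(x_\sigma)=\sigma(L-\delta),\qquad f(y_\sigma)=\sigma(L+\delta)\qquad(\sigma=\pm1),$$

with $f(s_0)$ arbitrary. This set is affine, so $c\text{-vspan}(\mathcal V)=\mathcal V$ for every $c\ge1$. Every $v_\pi$ equals $\sigma L$ on branch $\sigma$, so its distance from $\mathcal V$ is exactly $\delta$. Hence $\beta=\delta$ for every $c$, and $\Delta=L$.

Fix $f\in\mathcal V$ and a trajectory that starts in branch $\sigma$ or enters it from $s_0$. Its $k$-step return with terminal value $f$ is $\sigma[(1-\gamma^k)L+\gamma^k(L-\delta)]$ in the environment and $\sigma\gamma^k(L+\delta)$ in the model. The difference is

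$$\sigma\big[(1-\gamma^k)L-2\gamma^k\delta\big]=\sigma\epsilon.$$

For any policy and starting state, $\sigma$ has the same distribution in the environment and the model. Therefore $\tilde m\in\mathcal M^k(\Pi,\mathcal V;\epsilon)$.

All model rewards vanish, so every policy is optimal in $\tilde m$. A policy that takes action $-1$ in $s_0$ has true value $-L$ there, while $v_*(s_0)=L$. It loses nothing in the other states, so $\|v_*-v_{\tilde\pi_*}\|=2L=2\Delta$. □

The tie between actions can be removed at arbitrarily small cost. Giving action $-1$ in $s_0$ a model reward $\eta>0$ raises the tolerance to at most $\epsilon+\eta$, and then every optimal policy of the model loses $2L$.

**Proposition 2.** *If the condition $\sum_i\alpha_i=1$ is removed from Definition 2, the planning bound fails in a two-state environment with $k=1$, $\epsilon=0$ and $\Pi$ the set of all policies.*

*Proof.* Take $\gamma=1/2$, states $x,y$ and actions $a,b$. In the environment every transition leads to $y$, and the only non-zero reward is $r(x,a)=1$. The model differs only in that action $a$ in state $x$ stays in $x$ and pays $-1$.

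Let $\mathcal V=\{f\}$ with $f(x)=4$ and $f(y)=0$. The update of $f$ at $(x,a)$ is $1+0=1$ in the environment and $-1+2=1$ in the model. All other updates agree by construction, so $\tilde m\in\mathcal M^1(\Pi,\mathcal V;0)$.

Every value function has the form $v_\pi=\tfrac14\pi(a|x)\,f$. Without the normalization it would lie in $1\text{-vspan}(\mathcal V)$, giving $\Delta=0$. However, a policy with $\pi(a|x)>0$ has negative model value at $x$, while a policy that takes $b$ has model value $0$. Every optimal policy of the model therefore takes $b$ at $x$, and $\|v_*-v_{\tilde\pi_*}\|=1>0$. □
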